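# SHARP MIXING BOUNDS FOR LAZY, NON-REVERSIBLE MARKOV CHAINS OF SMALL CONDUCTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovász and Simonovits proved that a finite lazy Markov chain with conductance $\Phi$, reversible or not, converges at the rate $(1-\Phi^2/2)^t$. Their theorem also covers the weaker notion of $\mu$-conductance. We show that for $\Phi\le 1/5$ the optimal base is $\frac12(1+\sqrt{1-4\Phi^2})\le 1-\Phi^2$, the same as for reversible chains. This rate extends to $\mu$-conductance with a larger additive error. For fixed $\Phi\le1/4$, fixed accuracy and holding probabilities at least a fixed $\alpha\in(0,1/2]$, we also find the asymptotic worst-case mixing time as the smallest stationary probability tends to $0$. For lazy chains it is about a quarter of the earlier bound. The upper bound holds for $\mu$-conductance too, and a small $\alpha$ costs only an additive term.

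## 0. Introduction and preliminaries

Jerrum and Sinclair (1988) bounded the speed of convergence of a reversible Markov chain through its conductance $\Phi$. Lovász and Simonovits (1990) treated all lazy chains, that is, chains which stay put with probability at least $1/2$. They also allowed sets of stationary measure below $\mu$ to be disregarded. For $\mu=0$, their main theorem bounds the total variation distance after $t$ steps by $(1-\Phi^2/2)^t/\sqrt{q_0}$, where $q_0$ is the smallest stationary probability. So about $\Phi^{-2}\log(1/q_0)$ steps suffice.

The two other subjects of their paper have advanced greatly. See Bizeul, Klartag and Lehec (2026) for isoperimetry, and Cousins and Vempala (2018) and Liu, Peng, Stepin and Tang (2026) for the volume. The mixing theorem has been refined by using the whole conductance profile (Lovász and Kannan 1999, Morris and Peres 2005). In terms of $\Phi$ alone, however, the bounds we know for non-reversible lazy chains do not improve on the base $1-\Phi^2/2+O(\Phi^4)$; see Mihail (1989), Fill (1991) and Montenegro (2006). For reversible chains, Cheeger's inequality gives twice the exponent. If the holding probability is only $\alpha$, the known mixing time bound is of order $\alpha^{-1}\Phi^{-2}\log(1/q_0)$ (Montenegro and Tetali 2006).

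We prove two sharp forms of the mixing theorem. First, for lazy chains with $\Phi\le1/5$, dropping reversibility does not affect the worst-case rate at all. The distance is at most $\rho^t/\sqrt{q_0}$, where $\rho=\frac12(1+\sqrt{1-4\Phi^2})$, and no smaller base works. The proof bounds the numerical radius of the transition matrix by a Cheeger inequality for complex functions.

Second, for $\Phi\le1/4$ and $0<\alpha\le1/2$, the mixing time is at most $\log(1/q_0)/I$ plus terms of lower order as $q_0\to0$. The constant $I\ge2\Phi^2/(1-\alpha)$ is explicit and best possible. The factor $1/\alpha$ multiplies only a term logarithmic in $\log(1/q_0)$, $1/\Phi$ and the inverse accuracy. This bound holds under $\mu$-conductance, with the usual additive error. Related sharp entropy bounds for symmetric walks on groups are due to Gouëzel, Mathéus and Maucourant (2015).

**Preliminaries.** Logarithms are natural, $u_+=\max\{u,0\}$, and $C$ denotes absolute constants. We use the following consequence of the power inequality of Berger (1965); see also Pearcy (1966).

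**Theorem 0.1.** *If an operator $A$ on a complex Hilbert space satisfies $|\langle Af,f\rangle|\le\rho\|f\|^2$ for all $f$, then $\|A^t\|\le2\rho^t$ for all $t\ge0$.*

For distributions $\nu,\nu'$, let $\|\nu-\nu'\|$ be their total variation distance and $D(\nu\|\nu')$ their relative entropy. For $0\le z<1$, put

$$L(z)=\inf\Big\{a\log\frac ab+(1-a)\log\frac{1-a}{1-b}:\ 0<b\le a<1,\ a-b=z\Big\}.$$

This function gives the sharp form of Pinsker's inequality (Vajda 1970; Fedotov, Harremoës and Topsøe 2003).

**Theorem 0.2.** *The function $L$ is convex and increasing. If $\|\nu-\nu'\|=z<1$, then $D(\nu\|\nu')\ge L(z)\ge2z^2$.*

Taking $a+b=1$ shows that $L(z)\le z\log\frac{1+z}{1-z}\le3z^2$ for $z\le3/4$. For $0<\varphi\le1/2$, comparison with the chord over $[\varphi,3\varphi/2]$ therefore gives

$$L(z)\ge L(\varphi)-14\varphi(\varphi-z)_+ .\tag{1}$$

## 1. Conductance and the rate of mixing

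Let $P=(p_{ij})$ be an irreducible chain on a finite set $V$, with stationary distribution $q$, and let $q_0=\min_iq(i)$. Means, inner products and norms of functions on $V$ refer to $q$. Let $p_t$ be the distribution at time $t$, and put $f_t=p_t/q$ and $d(t)=\|p_t-q\|$. Then $f_t=T^tf_0$, where $T$ is the adjoint of $P$. The operator $T$ preserves order, constants and means, and $d(t)$ is non-increasing.

**Definition.** The chain is *$\alpha$-lazy* if $p_{ii}\ge\alpha$ for all $i$, and *lazy* if it is $\frac12$-lazy. For $0\le\mu<1/2$ and $\Phi>0$, it has *$\mu$-conductance at least $\Phi$* if, for every $S\subseteq V$,

$$\sum_{i\in S,\,j\notin S}q(i)p_{ij}\ge\Phi\big(\min\{q(S),1-q(S)\}-\mu\big).$$

*Conductance* means $0$-conductance.

For an $\alpha$-lazy chain, write $P=\alpha\,\mathrm{Id}+(1-\alpha)Q$ and $\varphi=\Phi/(1-\alpha)$. Let $(X,Y)$ be one step of $Q$ started from $q$, and put

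$$F(S)=\Pr(X\in S,\ Y\notin S)=\tfrac12E|1_S(X)-1_S(Y)|.$$

The conductance condition reads $F(S)\ge\varphi\,y(q(S))$, where $y(x)=(\min\{x,1-x\}-\mu)_+$.

Suppose that $u\ge0$ and that $F(S)\ge\varphi' q(S)$ for all subsets $S$ of the support of $u$. Integrating over the level sets of $u$ gives

$$\tfrac12E|u(X)-u(Y)|\ge\varphi' Eu.\tag{2}$$

For a real function $f$ and $0\le x\le1$, let

$$h[f](x)=\max\{E[(f-Ef)w]:\ 0\le w\le1,\ Ew=x\}.$$

This function is concave and piecewise linear, with slopes $f(i)-Ef$. At each breakpoint the maximum is attained by an indicator. We write $h_t=h[f_t]$, so that $d(t)=\max_xh_t(x)$. The starting distribution enters through

$$H=\max\{h_0(x):\ y(x)=0\},\qquad M=\min\{\max f_0,\ 1/\mu\}.$$

Here $H$ is the initial error on the disregarded sets, as in Lovász and Simonovits (1993). We have $1\le M\le1/q_0$, and $H=0$ if $\mu=0$.

For $\alpha=1/2$ the next statement is a form of the Lovász–Simonovits theorem, with $\kappa=\Phi^2/2$. We need it for smaller $\alpha$ too, so we recall their argument.

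**Theorem 1.1.** *Let the chain be $\alpha$-lazy, $0<\alpha\le1/2$, with $\mu$-conductance at least $\Phi\le1-\alpha$. Put $\kappa=\alpha\varphi^2/4$. If $h[f]\le A+A'\sqrt y$ with $A,A'\ge0$, then $h[T^tf]\le A+A'e^{-\kappa t}\sqrt y$. In particular,*

$$h_t(x)\le H+e^{-\kappa t}\sqrt{My(x)}.\tag{3}$$

*Proof.* It suffices to take $t=1$. Since $E[(Tf-Ef)w]=E[(f-Ef)Pw]$, we have $h[Tf]\le h[f]$. This settles the points where $y=0$. As $\sqrt y$ is concave on $[\mu,1-\mu]$, it remains to check a breakpoint $x=q(S)$ at which $1_S$ attains $h[Tf](x)$. Write

$$P1_S=\alpha\min\{1_S,Q1_S\}+\alpha\max\{1_S,Q1_S\}+(1-2\alpha)Q1_S.$$

The three functions on the right have means $x-F(S)$, $x+F(S)$ and $x$. Concavity of $h[f]$ gives, with $y=y(x)$,

$$h[Tf](x)\le\alpha h[f](x-\varphi y)+\alpha h[f](x+\varphi y)+(1-2\alpha)h[f](x).$$

Now use $\sqrt{1-\varphi}+\sqrt{1+\varphi}\le2-\varphi^2/4$.

On $[\mu,1-\mu]$ the slopes of $h_0$ lie in $[-1,M]$. Hence $h_0\le H+\min\{1,My\}\le H+\sqrt{My}$, and (3) follows. ∎

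Our first main result gives the optimal rate. Put

$$\rho=\rho(\Phi)=\tfrac12\big(1+\sqrt{1-4\Phi^2}\big)\le1-\Phi^2.$$

**Theorem 1.2.** *Let the chain be lazy, with conductance at least $\Phi$, where $\Phi\le1/5$. Then $\|f_t-1\|_2\le2\rho^t\|f_0-1\|_2$. Consequently,*

$$h_t(x)\le2\sqrt{x(1-x)}\,\rho^t\,\|f_0-1\|_2,\qquad d(t)\le\rho^t\sqrt{\max f_0}\le\frac{\rho^t}{\sqrt{q_0}}.$$

*Every eigenvalue of $P$ other than $1$ has modulus at most $\rho$. For each such $\Phi$, the base $\rho$ is best possible.*

*For $1/5<\Phi\le1/2$, the upper bounds hold with $1-\frac89(1-\rho)$ in place of $\rho$.*

**Corollary 1.3.** *If the chain is lazy, with $\mu$-conductance at least $\Phi$, where $\Phi\le1/5$, then*

$$d(t)\le C\sqrt M\rho^t+C(1+t\Phi)^2M\mu.$$

Theorem 1.2 halves the bound on the mixing time. Our second main result halves it again when $M$ is large. It needs less laziness and keeps the additive error $H$. Define

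$$I=(1-\alpha)\,L\Big(\frac{\Phi}{1-\alpha}\Big)\ge\frac{2\Phi^2}{1-\alpha}.$$

**Theorem 1.4.** *Let the chain be $\alpha$-lazy, $0<\alpha\le1/2$, with $\mu$-conductance at least $\Phi$, where $\Phi\le1/4$. Let $0<\varepsilon<1$, $m=\log M$ and $\Lambda=\log\frac{2+m}{\varepsilon\Phi}$. Then $d(t)\le H+\varepsilon$ whenever*

$$t\ge\frac mI+\frac C{\Phi^2}\Big(\sqrt{m\Lambda}+\frac\Lambda\alpha\Big).$$

**Corollary 1.5.** *Fix $\alpha,\Phi,\varepsilon$ as in Theorem 1.4. Consider all $\alpha$-lazy chains with conductance at least $\Phi$ and $q_0\ge e^{-m}$, with all starting distributions. As $m\to\infty$, the largest value of $\min\{t:d(t)\le\varepsilon\}$ is $(1+o(1))\,m/I$.*

The upper bounds are proved in Sections 2–4 and the lower bounds in Section 5.

## 2. A Cheeger inequality for complex functions

In this section $\alpha=1/2$ and $\mu=0$, so $\varphi=2\Phi$. We may assume $\Phi<1/2$, since the endpoint follows by a limit. Put

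$$s=\sqrt{1-\varphi^2}=2\rho-1,\qquad\gamma=1-s=2(1-\rho),$$

and note that $\varphi=2\sqrt{\rho(1-\rho)}$. We shall prove the following.

**Theorem 2.1.** *Let the chain be lazy, with conductance at least $\Phi$, and let $f:V\to\mathbb C$ have mean $0$. If $\Phi\le1/5$, then $|\langle Pf,f\rangle|\le\rho\|f\|_2^2$. For larger $\Phi$ this holds with $1-\frac89(1-\rho)$ in place of $\rho$.*

For real functions $u$ we have the classical Cheeger inequality

$$\tfrac12E(u(X)-u(Y))^2\ge\gamma\,\mathrm{Var}(u).\tag{4}$$

Indeed, let $v\ge0$ be supported on a set of measure at most $1/2$. The plane vector $\big(v(X)v(Y),\frac12|v(X)^2-v(Y)^2|\big)$ has expected length $Ev^2$. So (2) gives $Ev(X)v(Y)\le sEv^2$. Applying this to the positive and negative parts of $u$ minus its median proves (4).

The first lemma provides a substitute for the median in the plane. It is a classical continuity argument; compare Buck and Buck (1949).

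**Lemma 2.2.** *For every $f:V\to\mathbb C$ there are three concurrent lines, at angles of $60^\circ$, such that each of the six open half-planes $\Pi$ bounded by them has $q(f\in\Pi)\le1/2$.*

*Proof.* Let $m(\beta)$ be the midpoint of the interval of medians of $\mathrm{Re}(e^{-i\beta}f)$. It is continuous, and $m(\beta+\pi)=-m(\beta)$. Hence, for some $\beta$, the angles $\beta_j=\beta+2\pi j/3$ satisfy $m(\beta_0)+m(\beta_1)+m(\beta_2)=0$. The vectors $e^{i\beta_j}$ also sum to $0$, so the lines $\mathrm{Re}(e^{-i\beta_j}z)=m(\beta_j)$ have a common point. ∎

Suppose that the lines meet at the origin. Let $R_j$ ($j$ mod $6$) be the six rays in cyclic order. Let $\Pi_j$ be the open half-plane swept from $R_j$ to $R_{j+3}$. For $a,b\in\mathbb C$, let $\omega\in[0,\pi]$ be the angle between them, with $\omega=0$ if $ab=0$. Put

$$n=\tfrac12(|a|^2+|b|^2),\qquad k=|a||b|\cos\tfrac{3\omega}4,\qquad\Delta=\sqrt{n^2-k_+^2}.$$

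**Lemma 2.3.** *There are functions $\psi_j,\chi_j\ge0$, vanishing outside $\Pi_j$, such that for all $a,b,z\in\mathbb C$,*

$$\sum_j\psi_j(z)\ge\frac{|z|}{\sqrt2},\qquad\sum_j|\psi_j(a)-\psi_j(b)|\le\sqrt{2(n-k)},$$

$$\sum_j\chi_j(z)=|z|^2,\qquad\sum_j|\chi_j(a)-\chi_j(b)|\le2\Delta.$$

*Proof.* Multiply all angles at the origin by $3/4$. The plane becomes a cone made of six Euclidean sectors of opening $\pi/4$. In the sector from $R_j$ to $R_{j+1}$ use polar coordinates $(r,\tau)$ with $0\le\tau\le\pi/4$. Let $u=r\sin\tau$ and $v=r\sin(\pi/4-\tau)$ be the distances to its sides, and define

$$(\psi_j,\psi_{j-1},\psi_{j-2})=\tfrac12(u,\ u+v,\ v),\qquad(\chi_j,\chi_{j-1},\chi_{j-2})=(u^2,\ r^2-u^2-v^2,\ v^2).$$

The remaining functions are $0$ in this sector. These definitions agree on the rays, and the functions are non-negative with the required supports. Their sums are $u+v\ge r\sin(\pi/4)$ and $r^2$.

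For the two estimates on differences, it suffices to bound the increments of all signed sums $\sum\pm\psi_j$ and $\sum\pm\chi_j$.

In a sector, a signed sum of the $\psi_j$ is $0$, $\pm u$, $\pm v$ or $\pm(u+v)$. The gradients of $u$ and $v$ are unit vectors at an angle of $3\pi/4$, so each of these functions is $1$-Lipschitz. On the cone, $a$ and $b$ are joined by a straight segment of length $\sqrt{2(n-k)}$. This proves the first estimate.

For the $\chi_j$, use the coordinates $(\xi,\eta)=r^2(\cos2\tau,\sin2\tau)$, which turn each sector into a quadrant. Up to sign, the signed sums are

$$\xi,\qquad\eta,\qquad\sqrt{\xi^2+\eta^2},\qquad\xi+\eta-\sqrt{\xi^2+\eta^2}.$$

The gradient of the last has squared length $3-2(\cos2\tau+\sin2\tau)\le1$. So all four are $1$-Lipschitz.

On the cone formed by the six quadrants, $a$ and $b$ have radii $|a|^2$ and $|b|^2$ and are separated by the angle $3\omega/2$. If this angle is at most $\pi$, they are joined by a segment of length $2\sqrt{n^2-k^2}=2\Delta$. Otherwise $k\le0$, and the path through the apex has length $2n=2\Delta$. ∎

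The next lemma is a Cheeger inequality on the first cone, with a remainder term.

**Lemma 2.4.** *Suppose that $g:V\to\mathbb C$ satisfies $q(g\in\Pi_j)\le1/2$ for all $j$. Take $a=g(X)$ and $b=g(Y)$. Then $E(n-k)\ge\gamma\|g\|_2^2$. If $\Phi\le1/5$, then*

$$E(n-k)\ge\gamma\big(\|g\|_2^2+\tfrac18\|g\|_1^2\big).$$

*Proof.* We have $En=\|g\|_2^2$. Apply (2) to each $\chi_j\circ g$ and each $\psi_j\circ g$, and sum over $j$. Lemma 2.3 gives

$$E\Delta\ge\varphi En,\qquad E\sqrt{n-k}\ge\varphi\|g\|_1.\tag{5}$$

Put $Z=\sqrt{\rho(n-k)}-\sqrt{(1-\rho)(n+|k|)}$. Then

$$Z^2\le n-sk-\varphi\Delta.$$

For $k\ge0$ this is an identity. For $k<0$ it reads $(1-\varphi)(n+|k|)\le(1-\varphi)n+s|k|$, which holds since $1-\varphi\le s$. Taking expectations and using (5), we get

$$EZ^2\le s^2En-sEk=s\big(E(n-k)-\gamma\|g\|_2^2\big).$$

As $0<s\le1$, it follows that $E(n-k)\ge\gamma\|g\|_2^2+(EZ)^2$.

Next, $n+|k|\le\frac12(|a|+|b|)^2$, so $E\sqrt{n+|k|}\le\sqrt2\|g\|_1$. Together with (5), this gives

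$$EZ\ge\big(\varphi\sqrt\rho-\sqrt{2(1-\rho)}\big)\|g\|_1=\sqrt\gamma\,(\sqrt2\rho-1)\|g\|_1.$$

If $\Phi\le1/5$, then $\rho>0.958$ and $\sqrt2\rho-1>0.354>1/\sqrt8$. ∎

*Proof of Theorem 2.1.* Assume $\|f\|_2=1$. Let $c$ be the common point in Lemma 2.2, and put $g=f-c$. With $a=g(X)$ and $b=g(Y)$, we have $\langle Pg,g\rangle=\frac12E(n+\bar ab)$.

Concavity of the sine gives $\sin(\omega/4)\ge\frac23\sin(3\omega/8)$. Equivalently,

$$2\big(1-\cos\tfrac\omega2\big)\ge\tfrac89\big(1-\cos\tfrac{3\omega}4\big).$$

Therefore

$$|n+\bar ab|\le(n-|ab|)+2|ab|\cos\tfrac\omega2\le2n-\tfrac19(n-|ab|)-\tfrac89(n-k).\tag{6}$$

By (4) applied to $|g|$, we have $E(n-|ab|)\ge\gamma(\|g\|_2^2-\|g\|_1^2)$. Suppose $\Phi\le1/5$, and insert this bound and Lemma 2.4 into (6). The terms in $\|g\|_1^2$ cancel, leaving

$$|\langle Pg,g\rangle|\le(1-\gamma/2)\|g\|_2^2=\rho\|g\|_2^2.\tag{7}$$

For larger $\Phi$ we use only $n\ge|ab|$ and the first bound of Lemma 2.4. This gives (7) with the factor $1-\frac49\gamma=1-\frac89(1-\rho)$.

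It remains to undo the shift. Let $\zeta=\langle Pf,f\rangle$, and assume $\zeta\ne0$. Since $Q$ is a contraction, $|\zeta-\frac12|\le\frac12$, that is, $\mathrm{Re}\,\zeta\ge|\zeta|^2$. Hence

$$|\langle Pg,g\rangle|=\big|\zeta+|c|^2\big|\ge|\zeta|+|c|^2\,\frac{\mathrm{Re}\,\zeta}{|\zeta|}\ge|\zeta|(1+|c|^2)=|\zeta|\,\|g\|_2^2.$$

Comparison with (7) completes the proof. ∎

*Proof of the upper bounds in Theorem 1.2.* The functions of mean $0$ form a space invariant under $P$ and $T$. It contains the eigenvectors for all eigenvalues other than $1$, so Theorem 2.1 bounds these eigenvalues. By Theorem 0.1, $P^t$ has norm at most $2\rho^t$ on this space, and so does its adjoint $T^t$.

If $0\le w\le1$ and $Ew=x$, then $\mathrm{Var}(w)\le x(1-x)$. So the Cauchy–Schwarz inequality gives the bound on $h_t$. The bound on $d(t)$ follows from $\|f_0-1\|_2^2\le\max f_0$. ∎

## 3. Removing the small sets

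To handle $\mu>0$, we delete a small set containing the bottlenecks. This device is familiar from expander decompositions; see Spielman and Teng (2011).

**Lemma 3.1.** *Suppose that the $\mu$-conductance is at least $\Phi$, that $0<\theta<1$, and that $\mu\le\theta/4$. There is a set $B$ with $q(B)\le\mu/\theta$ and $F(B)\le\varphi q(B)$ such that*

$$F(S)\ge(1-\theta)\varphi\,q(S)\qquad\text{whenever }S\cap B=\emptyset\text{ and }q(S)\le1/2.$$

*Proof.* Let $B$ minimize $F(B)-(1-\theta)\varphi q(B)$ among sets of measure at most $1/2$. Comparison with the empty set gives

$$\varphi(q(B)-\mu)\le F(B)\le(1-\theta)\varphi q(B).$$

So $q(B)\le\mu/\theta\le1/4$.

If $q(S)\ge\mu/\theta$, the assertion follows directly from the definition of $\mu$-conductance. Otherwise $q(S\cup B)\le1/2$, and the choice of $B$ gives $F(S)\ge F(S\cup B)-F(B)\ge(1-\theta)\varphi q(S)$. ∎

*Proof of Corollary 1.3.* Put $\theta=1/(4+t\Phi)$. We may assume $M\mu\le\theta^2$, since otherwise the bound is trivial. Then $M=\max f_0$, and Lemma 3.1 gives a set $B$ with $Mq(B)\le\theta$. Let $\beta=F(B)$. Let $q'$ and $p_0'$ be $q$ and $p_0$ conditioned on $V\setminus B$, so that $p_0'\le2Mq'$.

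We reroute the flow through $B$. Write $J(i,j)=q(i)Q(i,j)$, and for $i,j\notin B$ put

$$J'(i,j)=\frac{J(i,j)+J(i,B)\,q'(j)+q'(i)\,J(B,j)}{1-q(B)+\beta}.$$

Both marginals of $J'$ equal $q'$. So $Q'(i,j)=J'(i,j)/q'(i)$ is a chain on $V\setminus B$ with stationary distribution $q'$. The denominator above is at most $1$. Hence, if $q'(S)\le1/2$, the flow of $J'$ out of $S$ is at least

$$F(S)-\beta q'(S)\ge(1-3\theta)\varphi\,q'(S).$$

Thus Theorem 1.2 applies to $P'=\frac12(\mathrm{Id}+Q')$, with $(1-3\theta)\Phi$ in place of $\Phi$. We have $\rho((1-3\theta)\Phi)\le(1+C\theta\Phi^2)\rho(\Phi)$ and $t\theta\Phi^2\le1$. Therefore $\|p_t'-q'\|\le C\sqrt M\rho^t$.

The densities of the original chain never exceed $M$. So it visits $B$ by time $t$ with probability at most $Mq(B)+tM\beta$. Outside $B$ we have $p_0'\ge p_0$ and $P'(i,j)\ge(1-2\beta)P(i,j)$. Comparing the probabilities of paths that avoid $B$ gives

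$$\|p_t-p_t'\|\le Mq(B)+t(M+2)\beta.$$

Finally, $\|q-q'\|=q(B)\le\mu/\theta$ and $\beta\le2\Phi q(B)$. The triangle inequality finishes the proof. ∎

## 4. The mixing time

The idea behind Theorem 1.4 is that a concentrated distribution spreads out without any laziness. Laziness is needed only in two short phases, at the beginning and at the end. We start with a perturbation of Theorem 0.2.

**Lemma 4.1.** *Let $0<\varphi\le1/2$ and $0<\theta\le1/66$. If two distributions on a finite set satisfy $\|\nu-\nu'\|\ge(1-\theta)\varphi$, then*

$$\sum\nu^{1-\theta}(\nu')^\theta\le1-\theta(1-33\theta)L(\varphi).$$

*Proof.* Call the sum $Z$, and assume $Z>0$. Let $\pi=\nu^{1-\theta}(\nu')^\theta/Z$ and $z=\|\pi-\nu\|$. Substitution verifies the standard identity (see van Erven and Harremoës 2014)

$$-\log Z=(1-\theta)D(\pi\|\nu)+\theta D(\pi\|\nu').$$

Since $\|\pi-\nu'\|\ge\varphi-\theta\varphi-z$, Theorem 0.2 and (1) give

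$$-\log Z\ge z^2+\theta L(\varphi)-14\theta\varphi(\theta\varphi+z)\ge\theta L(\varphi)-63\theta^2\varphi^2\ge\theta(1-32\theta)L(\varphi).$$

Now use $L(\varphi)\le1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. ∎

The next theorem allows $\alpha=0$, so it applies even to periodic chains.

**Theorem 4.2.** *Let the chain be $\alpha$-lazy, $0\le\alpha\le1/2$, with $\mu$-conductance at least $\Phi$, where $\Phi\le1/4$. Let $0<\theta\le1/66$ and $\mu\le\theta/4$, and put $\sigma=\theta(1-33\theta)I$. If $0\le f\le K$ and $Ef\le1$, then for $t\ge1$,*

$$E\big(T^tf-2(t+1)\big)_+\le(t+1)\Big(K^\theta e^{1-\sigma t}+\frac{K\mu}\theta\Big).$$

*Proof.* Put $v_j=(T^jf-2(t+1))_+$ for $0\le j\le t$. Then $v_j\le K$ and $v_{j+1}\le Tv_j$. By Markov's inequality, the union of the supports of the $v_j$ has measure at most $1/2$. Let $W$ be this union with the set $B$ of L 3.1 removed.

Define $u_0=1_Wv_0$ and $u_{j+1}=1_WTu_j$. Since $v_{j+1}\le1_WTv_j+K1_B$, induction gives $E(v_j-u_j)_+\le(j+1)Kq(B)$. Hence

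$$Ev_t\le Eu_t+(t+1)K\mu/\theta.\tag{8}$$

Let $r=1/(1-\theta)$, and let $U\ge0$ be any non-zero function supported on $W$. Weight the law of $(X,Y)$ by $U(X)^r/EU^r$ to get a distribution $\nu$, and by $U(Y)^r/EU^r$ to get $\nu'$. Lemma 3.1 and (2) give $\|\nu-\nu'\|\ge(1-\theta)\varphi$. The sum in Lemma 4.1 equals $E[U(X)U(Y)^{r-1}]/EU^r$. Therefore

$$E[(TU)U^{r-1}]=\alpha EU^r+(1-\alpha)E[U(X)U(Y)^{r-1}]\le(1-\sigma)EU^r.\tag{9}$$

We apply this to a weighted sum over time:

$$U=\sum_{j=0}^t\lambda^{-j}u_j,\qquad\lambda=(1-\sigma)\frac{t+1}t.$$

It satisfies $U\le u_0+\lambda^{-1}TU$. Multiply by $U^{r-1}$ and take means. Hölder's inequality and (9) give

$$\|U\|_r\le\|u_0\|_r+\frac t{t+1}\|U\|_r.$$

Since $\|u_0\|_r\le K^\theta$, we obtain $\|U\|_r\le(t+1)K^\theta$. Consequently,

$$Eu_t\le\lambda^t\|U\|_r\le(t+1)K^\theta e^{1-\sigma t}.$$

Together with (8), this proves the theorem. ∎

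*Proof of Theorem 1.4.* If $m\le66^2\Lambda$, the claim follows from (3), since $\kappa\ge\alpha\Phi^2/4$. Otherwise set

$$\theta=\sqrt{\Lambda/m},\qquad K=e^{-4\Lambda}M,\qquad t_1=\Big\lceil\frac{3\Lambda}\kappa\Big\rceil,\qquad t_2=\Big\lceil\frac{(1+4\theta)m}{(1-33\theta)I}\Big\rceil.$$

Then $\theta\le1/66$ and $\mu\le e^{-m}\le\theta/4$. We also have

$$K\ge1,\qquad K\mu\le e^{-4\Lambda},\qquad1/\theta\le e^\Lambda,\qquad t_2+1\le2m/\Phi^2\le e^{2\Lambda}.$$

We run the chain in three phases, discarding some mass after each of the first two.

(a) Run $t_1$ steps, and put $g_1=\min\{f_{t_1},K\}$. The set $S=\{f_{t_1}>K\}$ has measure at most $1/K$. By (3), the discarded mass is at most

$$h_{t_1}(q(S))\le H+e^{-3\Lambda}\sqrt{M/K}=H+e^{-\Lambda}.$$

(b) Run $t_2$ steps, and put $g_2=\min\{T^{t_2}g_1,\,2(t_2+1)\}$. Since $\sigma t_2\ge\theta m+4\Lambda$, Theorem 4.2 bounds the discarded mass by

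$$e^{2\Lambda}\big(e^{1-4\Lambda}+e^{-3\Lambda}\big)\le2e^{-\Lambda}.$$

(c) Run $t_1$ further steps. As $0\le g_2\le\min\{K,2e^{2\Lambda}\}$, we have

$$h[g_2](x)\le\|g_2\|_\infty\min\{x,1-x\}\le e^{-4\Lambda}+2e^{2\Lambda}\sqrt{y(x)}.$$

Theorem 1.1 then gives $h[T^{t_1}g_2]\le3e^{-\Lambda}$.

For any set $S$, a discarded part contributes at most its mass to $p_t(S)-q(S)$. So

$$d(2t_1+t_2)\le H+6e^{-\Lambda}\le H+\varepsilon.$$

Finally, $t_1=O(\Lambda/(\alpha\Phi^2))$ and $t_2=m/I+O(\sqrt{m\Lambda}/\Phi^2)$. ∎

## 5. Extremal chains

**The base $\rho$ is optimal.** The usual biased walk shows this. On $\{1,\dots,N\}$, let $Q$ move down with probability $a=(1+\varphi)/2$ and up with probability $b=(1-\varphi)/2$. A move out of the range is replaced by staying put.

If $1\notin S$, the downward flow starting in $S$ is $aq(S)$. By reversibility, the downward flow ending in $S$ is at most $bq(S)$. So $F(S)\ge\varphi q(S)$. Passing to complements covers the other sets. Hence $P=\frac12(\mathrm{Id}+Q)$ has conductance at least $\Phi=\varphi/2$.

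On the differences $\delta_j=f(j+1)-f(j)$, the matrix $Q$ acts by $\delta_j\mapsto a\delta_{j-1}+b\delta_{j+1}$, with $\delta_0=\delta_N=0$. This map has the eigenvalue $2\sqrt{ab}\cos(\pi/N)$. So $P$ has an eigenvalue $\lambda_N$ tending to $\rho$. From the worst starting state, $d(t)\ge\frac12|\lambda_N|^t$ (Montenegro 2006). No base below $\rho$ can therefore work, even with a prefactor depending on the chain. This completes Theorem 1.2.

**The constant $I$ is optimal.** Fix $0<\delta<1$. Choose $0<b<a<1$ with $a-b=\varphi$ so that the expression defining $L(\varphi)$ has a value $D\le L(\varphi)+\delta$.

Consider the walk on $\mathbb R$ that moves left by $\log(a/b)$ with probability $a$, and otherwise right by $\log\frac{1-b}{1-a}$. Its mean step is $-D$. Under the measure $\nu=e^{-x}dx$, the left steps ending in a set $S$ carry flow $b\nu(S)$. The right steps ending there carry $(1-b)\nu(S)$. Thus $\nu$ is invariant. The left steps starting in $S$ carry $a\nu(S)$, so a set of finite measure has outflow at least $\varphi\nu(S)$.

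To obtain a finite chain, divide the line into the cells

$$J_0=(-\infty,0),\qquad J_k=[(k-1)\delta,k\delta)\quad(1\le k<N),\qquad J_N=[(N-1)\delta,\infty).$$

Put $w_0=1$, and $w_k=\nu(J_k)$ for $k\ge1$. For $k\ne l$, let $Q(k,l)$ be the flow from $J_k$ to $J_l$ divided by $w_k$. Put the remaining probability on the diagonal. This is possible for $k=0$ too, since the flow from $J_0$ into $[0,\infty)$ is at most $1$.

The flows balance at every cell, so $q=w/2$ is stationary. Every set avoiding $0$ has $F(S)\ge\varphi q(S)$. Hence $P=\alpha\,\mathrm{Id}+(1-\alpha)Q$ has conductance at least $\Phi$. As $N\to\infty$ with the other parameters fixed, $\log(1/q_0)=\delta N+O(1)$.

Start at $N$. A step from $N$ lowers the state by $O(1)$. From the states $1,\dots,N-1$, the chain takes independent, identically distributed bounded steps, clipped to the range $[0,N]$. Before clipping, their mean is at least $-v$, where $v=(1-\alpha)(D+\delta)/\delta$.

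Take $t=\lfloor(1-\delta)N/v\rfloor$. By Kolmogorov's inequality, with probability $1-o(1)$ every sum of consecutive terms among $t$ such steps is at least $-vt-o(N)$. Applying this after the last visit to $N$ shows that the chain stays above $\delta N/2$ until time $t$. These states have stationary measure $o(1)$. So $d(t)=1-o(1)$, while

$$t\ge\frac{(1-\delta-o(1))\log(1/q_0)}{(1-\alpha)(L(\varphi)+2\delta)}.$$

Given $m$, take the largest $N$ with $q_0\ge e^{-m}$. Letting $m\to\infty$ and then $\delta\to0$ proves the lower bound in Corollary 1.5. The upper bound is Theorem 1.4 with $\mu=0$.

**An additive term of order $1/(\alpha\Phi^2)$ is necessary.** Let $Q$ rotate a cycle of length $N=\lfloor2/\varphi\rfloor\ge4$. Every proper non-empty set has $F(S)\ge1/N\ge\varphi/2$. So the $\alpha$-lazy version has conductance at least $\Phi$.

Its number of moves in $t$ steps has variance at most $\alpha t$. For $t\le N^2/(256\alpha)$, Chebyshev's inequality puts probability at least $3/4$ on at most $N/2$ states. Hence $d(t)\ge1/4$.

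## 6. Concluding remarks

1. The restriction $\Phi\le1/5$ in Theorem 1.2 enters only in the last line of Lemma 2.4. We do not know whether the factor $8/9$ can be removed for all larger $\Phi$.

2. For $\mu>0$, Corollary 1.3 has the optimal rate but a larger additive error than (3). Theorem 1.4 keeps the error $H$, but improves on (3) only when $\log M$ is large compared with $\Lambda$. It remains open whether a bound of the form $H+C\sqrt M\rho^t$ holds.

3. The volume algorithm of Lovász and Simonovits uses lazy walks from nearly warm starts. Our results do not change the order of its running time.

## References

C. A. Berger (1965): A strange dilation theorem, *Notices Amer. Math. Soc.* **12**, 590.

P. Bizeul, B. Klartag and J. Lehec (2026): Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.

R. C. Buck and E. F. Buck (1949): Equipartition of convex sets, *Math. Mag.* **22**, 195–198.

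B. Cousins and S. Vempala (2018): Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM J. Comput.* **47**, 1237–1273.

T. van Erven and P. Harremoës (2014): Rényi divergence and Kullback–Leibler divergence, *IEEE Trans. Inform. Theory* **60**, 3797–3820.

A. A. Fedotov, P. Harremoës and F. Topsøe (2003): Refinements of Pinsker's inequality, *IEEE Trans. Inform. Theory* **49**, 1491–1498.

J. A. Fill (1991): Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process, *Ann. Appl. Probab.* **1**, 62–87.

S. Gouëzel, F. Mathéus and F. Maucourant (2015): Sharp lower bounds for the asymptotic entropy of symmetric random walks, *Groups Geom. Dyn.* **9**, 711–735.

M. Jerrum and A. Sinclair (1988): Conductance and the rapid mixing property for Markov chains: the approximation of the permanent resolved, *Proc. 20th ACM STOC*, 235–244.

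Y. P. Liu, R. Peng, A. Stepin and C. Tang (2026): Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

L. Lovász and R. Kannan (1999): Faster mixing via average conductance, *Proc. 31st ACM STOC*, 282–287.

L. Lovász and M. Simonovits (1990): The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume, *Proc. 31st IEEE FOCS*, 346–354.

L. Lovász and M. Simonovits (1993): Random walks in a convex body and an improved volume algorithm, *Random Structures Algorithms* **4**, 359–412.

M. Mihail (1989): Conductance and convergence of Markov chains: a combinatorial treatment of expanders, *Proc. 30th IEEE FOCS*, 526–531.

R. Montenegro (2006): Eigenvalues of non-reversible Markov chains: their connection to mixing times, reversible Markov chains, and Cheeger inequalities, arXiv:math/0604362.

R. Montenegro and P. Tetali (2006): Mathematical aspects of mixing times in Markov chains, *Found. Trends Theor. Comput. Sci.* **1**, 237–354.

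B. Morris and Y. Peres (2005): Evolving sets, mixing and heat kernel bounds, *Probab. Theory Related Fields* **133**, 245–266.

C. Pearcy (1966): An elementary proof of the power inequality for the numerical radius, *Michigan Math. J.* **13**, 289–291.

D. A. Spielman and S.-H. Teng (2011): Spectral sparsification of graphs, *SIAM J. Comput.* **40**, 981–1025.

I. Vajda (1970): Note on discrimination information and variation, *IEEE Trans. Inform. Theory* **16**, 771–773.
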